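\documentclass{article}
\usepackage[margin=1.03in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}

\title{Lipschitz Bandits with Local Feedback:\\ The Number of Communication Rounds up to an Additive Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study how many rounds of communication $K$ agents need to reach the optimal regret $\widetilde{O}(T^{\frac{z+1}{z+2}})$ in $T$ pulls of a Lipschitz bandit on $[0,1]^d$ with zooming dimension $z>0$. Under batched feedback, Feng, Huang and Wang showed that the answer is $\Theta(\log\log T)$. We let each agent react to its own rewards and call a communication at any time, and we determine the answer up to an additive constant for every $K\le T^{\frac{z+1}{z+2}}$. There is a threshold at $K_*=T^{\frac{z}{z+2}}$. Polynomially above it, the round count of their algorithm cannot be improved, even in its leading constant. Polynomially below it, a bounded number of rounds suffices. At the threshold, the number of rounds is bounded if $d\le z+1$, and is asymptotic to $\log\log T/\log\frac{d+1}{d-z-1}$ otherwise.
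\end{abstract}

\section{Introduction}

A Lipschitz bandit algorithm zooms in on the best arm by repeatedly refining the promising part of the arm space. Feng, Huang and Wang \cite{FHW} showed that very few refinements are needed. Their algorithm A-BLiN attains the optimal regret, up to logarithmic factors, with $O(\log\log T)$ rounds of communication, and they proved that $\Omega(\log\log T)$ rounds are necessary.

That lower bound is for batched feedback, where nobody can use a reward before it is communicated. An experiment spread over $K$ hospitals or servers is less restricted. Each site sees its own outcomes, can act on them, and can ask for a meeting when it notices something. We call this \emph{local feedback}, and we determine how much communication it saves. The answer depends on how $K$ compares with $K_*=T^{z/(z+2)}$, where $z$ is the zooming dimension.

\begin{itemize}
\item Polynomially above $K_*$, local feedback saves only $O(1)$ rounds. The leading constant of A-BLiN, including its dependence on the ambient dimension $d$, is optimal in this much larger class of policies.
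\item Polynomially below $K_*$, the number of rounds does not grow with $T$.
\item Near $K_*$, the agents face a different obstruction: they must communicate in order to share the work evenly. This forces unboundedly many rounds exactly when $d-z>1$, and it has its own leading constant.
\end{itemize}

Table \ref{tab} lists the leading terms. Theorem \ref{thm:main} gives one formula that covers these regimes and the transitions between them.

\begin{table}[ht]
\centering
\caption{Rounds needed for regret $\widetilde O(T^{\frac{z+1}{z+2}})$, to leading order ($\delta>0$ is fixed)}
\label{tab}
\begin{tabular}{lll}
\toprule
feedback & regime & rounds\\
\midrule
batched \cite{FHW} & lower bound & $\log\log T/\log(z+2)$\\
batched \cite{FHW} & upper bound & $\log\log T/\log\frac{d+2}{d+1-z}$\\
\midrule
local (tight) & $K\ge K_*^{1+\delta}$ & $\log\log T/\log\frac{d+2}{d+1-z}$\\[2pt]
local (tight) & $K\asymp K_*$, $d>z+1$ & $\log\log T/\log\frac{d+1}{d-z-1}$\\[2pt]
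local (tight) & $K\asymp K_*$, $d\le z+1$ & $\Theta(1)$\\
local (tight) & $K\le K_*^{1-\delta}$ & $\Theta(1)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Settings \& Preliminaries}

The arm space is $[0,1]^d$ with the sup norm. Pulling $x$ returns $\mu(x)$ plus independent $\mathcal N(0,1)$ noise. The gap of $x$ is $\Delta_x=\mu^*-\mu(x)$, where $\mu^*=\max\mu$. The regret $R(T)$ is the sum of the gaps of all $T$ pulls.

\begin{definition}
For real $0<z\le d$ and $C>0$, the class $\F=\F(d,z,C)$ consists of the $1$-Lipschitz functions $\mu$ such that
\begin{equation}\label{eq:class}
\vol\{x:\Delta_x\le r\}\le Cr^{d-z}\qquad\text{for all }r>0.
\end{equation}
\end{definition}

Up to the value of $C$, this is the usual condition that $r$-separated subsets of $\{\Delta\le16r\}$ have $O(r^{-z})$ points, that is, that the zooming dimension is at most $z$. Indeed, the open $r/2$-balls around such a subset are disjoint and lie in $\{\Delta\le17r\}$, while the $r$-balls around a maximal one cover $\{\Delta\le 16r\}$.

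Logarithms are in base $2$, and $a_+=\max\{a,0\}$. Throughout,
\[
L=\log T,\qquad \ell=\lceil2\log L\rceil,\qquad R_*=T^{\frac{z+1}{z+2}},\qquad K_*=T^{\frac z{z+2}},\qquad g=\log\frac K{K_*}.
\]
We fix $d$, $z$, $C\ge10^d$ and an exponent $\kappa\ge6$. Constants in $O(\cdot)$ and $\asymp$ depend only on these four numbers, and $T$ is assumed large in terms of them.

\subsection{Local feedback pattern and our results}

In each \emph{step}, each of $K$ agents pulls one arm. We number the pulls by step and then by agent, and the game stops after $T$ pulls in total. The first step alone costs regret $\Omega(K)$ in the worst case, so we assume $K\le R_*$.

The steps are divided into at most $B$ \emph{rounds}, and all data are shared between rounds. Within a round, an agent may use a shared random seed, the data of earlier rounds, and its own rewards so far. A round ends at a step agreed at its start, or earlier if some agent raises an \emph{alarm}. Our lower bound allows more: a round may end at any stopping time of the pooled data.

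Let $B^*(T,K)$ be the least $B$ for which some policy has $\E[R(T)]\le R_*L^\kappa$ on every $\mu\in\F$. Put
\[
\eta=\frac{d+1-z}{d+2},\qquad \zeta=\frac{(d-z-1)_+}{d+1},
\]
and
\[
\Phi(T,K)=\frac{1}{\log(1/\zeta)}\log\frac{L}{|g|+\ell}\;+\;\frac1{\log(1/\eta)}\log\Big(1+\frac{g_+}{\ell}\Big),
\]
where the first term is zero if $\zeta=0$.

\begin{theorem}\label{thm:main}
Uniformly in $1\le K\le R_*$,
\[
B^*(T,K)=\Phi(T,K)+O(1).
\]
\end{theorem}

The upper bound is Theorem \ref{thm:upper} and the lower bound is Theorem \ref{thm:lower}. Substituting powers of $T$ for $K$ gives the following.

\begin{corollary}
Let $K=\lfloor T^\theta\rfloor$ with $0\le\theta\le\frac{z+1}{z+2}$ fixed, let $\theta_*=\frac z{z+2}$, and let $T\to\infty$.
\begin{enumerate}
\item If $\theta>\theta_*$, then $B^*\sim\log\log T/\log\frac{d+2}{d+1-z}$.
\item If $\theta\le\theta_*$ and $d\le z+1$, then $B^*=O(1)$.
\item If $\theta=\theta_*$ and $d>z+1$, then $B^*\sim\log\log T/\log\frac{d+1}{d-z-1}$.
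\item If $\theta<\theta_*$ and $d>z+1$, then eventually $B^*=\log\frac1{\theta_*-\theta}\big/\log\frac{d+1}{d-z-1}+O(1)$.
\end{enumerate}
The $O(1)$ terms do not depend on $\theta$. In particular, when $d>z+1$, no single number of rounds works for all $\theta<\theta_*$.
\end{corollary}

\begin{remark}
A policy with $B$ batches can be run by $K$ agents if each batch is padded to a multiple of $K$, at extra regret at most $BK$. The case $K=\lfloor R_*\rfloor$ therefore also settles the leading constant under batched feedback: the upper bound of \cite{FHW} in Table \ref{tab} is the sharp one.
\end{remark}

Here is an informal explanation of $\zeta$. Let $K=K_*$, and consider cubes of side $2^hT^{-1/(z+2)}$. Up to about $K2^{-zh}$ of them are near-optimal, and one agent's share of the regret pays for testing $2^h$. So about $2^{(z+1)h}$ agents test the cube that contains the optimum. Suppose that this cube turns out to be a plateau while most of its competitors are eliminated. The other agents do not know where to help. At a finer scale $h'$, the plateau has $2^{d(h-h')}$ cubes, and each informed agent has time to test $2^{h'}$ of them. The search stalls when $(z+1)h+h'=d(h-h')$, that is, at $h'=\zeta h$.

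\subsection{Related Works}

The zooming rate is due to Kleinberg, Slivkins and Upfal \cite{KSU} and Bubeck et al.\ \cite{BMSS}. A volume condition like \eqref{eq:class} appears in \cite{AOS}. Batched finite-armed bandits were studied by Perchet et al.\ \cite{PRCS} and Gao et al.\ \cite{GHRZ}. The closest work to ours is \cite{FHW}, from which we take the uniform rounds, the elimination rule and the ratio $\eta$. Feng \cite{F26} has since removed the need to know $z$ while keeping $O(\log\log T)$ batches. Lyu and Huang \cite{LH} determined the memory--batch tradeoff for the full Lipschitz class. Their hard instances hide a spike among flat optimal cells at two scales, and ours use this device at many scales. In these works, actions cannot adapt within a batch.

Rounds of communication between adaptive agents were studied for best arm identification by Hillel et al.\ \cite{HKKLS} and Tao, Zhang and Zhou \cite{TZZ}. Karpov and Zhang \cite{KZ} proved a round lower bound for gap-dependent regret with two arms, when each round's length is fixed at its start. Like them, we change measure on the view of one agent at a time. Wang et al.\ \cite{WHCW} minimize the amount of data sent. Their protocols use random allocation of arms, rebalancing of loads and, for linear bandits, agent-triggered communication. Li et al.\ \cite{LSHL} use logarithmically many rounds for federated $\mathcal X$-armed bandits, and Chakraborty et al.\ \cite{CRMC} study Lipschitz bandits with collisions between agents. We know of no earlier round lower bound for the zooming rate that allows adaptation within rounds.

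Several of our tools are standard: the best of a random sample as a high quantile (e.g., \cite{WAM}), random thinning of a search tree \cite{Knuth}, random nested cubes in the style of Mandelbrot's fractal percolation, and a multiplicative Hellinger inequality (e.g., \cite{FKQR}).

Section \ref{sec:alg} describes the algorithm, Section \ref{sec:reg} analyzes it, and Section \ref{sec:lb} proves the lower bound.

\section{Algorithm}\label{sec:alg}

Let $X=\lfloor L/(z+2)\rfloor$ and $\varepsilon=2^{-X}$. Then $K_*\asymp\varepsilon^{-z}$ and $R_*\asymp\varepsilon^{-z-1}\asymp T\varepsilon$. A \emph{cube of height} $h\in\{0,\dots,X\}$ is a cell of the dyadic partition with side $r_h=2^h\varepsilon$. Set
\[
H=\Big\lfloor\frac{\log K_*}{4(d+2)}\Big\rfloor,\qquad f=\lceil g_+\rceil+\ell,\qquad \bar d=\max\{d,z+1\}.
\]
Thus $\zeta=(\bar d-z-1)/(\bar d+1)$, and
\begin{equation}\label{eq:H}
H\asymp L,\qquad 2^{(d+2)H}\le K_*^{1/4}.
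\end{equation}

To \emph{test} an arm at height $h$ is to pull it $n_h=\lceil8L/r_h^2\rceil$ times and take the average as its estimate. A cube is tested at its center and at its own height. Between rounds, the agents hold a common family $\A$ of active cubes of one height $h$. We also write $\A$ for their union.

\medskip\noindent\textbf{Elimination Rule:} Given tests of cubes of height $j$, keep every cube that has an estimate within $3r_j$ of the largest estimate. These cubes form the new family $\A$, and $h$ becomes $j$.

\medskip\noindent\textbf{Uniform Round (to height $h'$):} Test all height-$h'$ subcubes of $\A$, and apply the elimination rule. The pulls are split evenly among the agents, and the last step is padded with arms from $\A$.

\medskip\noindent\textbf{Benchmark Round:} Draw $S=\lceil K_*2^{-H}\rceil$ independent uniform points of $\A$. Test them at height $0$, splitting the pulls in the same way. The point with the largest estimate is the \emph{benchmark} $x^\circ$. The family $\A$ is unchanged.

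\medskip\noindent\textbf{Scouting Round (to height $h'$):} For $h'\le j\le h$, let
\[
w_j=\min\big\{2^{(z+1)j},\;2^{(z+1)h-\bar d(h-j)+j-g}\big\},\qquad p_j=\min\{1,w_j/K\},\qquad W_j=\lceil L^32^{j-g}\rceil.
\]
Note that $p_j$ is nondecreasing in $j$. Each agent \emph{marks} each cube of $\A$ with probability $p_h$, and each height-$j$ child of a cube it has marked with probability $p_j/p_{j+1}$. All these coins are independent.

The round has phases $j=h,h-1,\dots,h'$, and phase $j$ lasts $(W_j+1)n_j$ steps. In phase $j$, each agent does the following.
\begin{enumerate}
\item It lists its marked height-$j$ cubes whose parents it retained (for $j=h$, all its marked cubes in $\A$). If the list has more than $W_j$ entries, it empties the list.
\item It tests $x^\circ$ and the listed cubes at height $j$, and spends any remaining steps on $x^\circ$.
\item It retains the cubes whose estimate is at least that of $x^\circ$ minus $3r_j$.
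\item It raises an alarm at the end of the phase if some estimate exceeds that of $x^\circ$ by more than $10r_j$.
\end{enumerate}
When the round ends, by alarm or after phase $h'$, the agents apply the elimination rule to all their cube tests from the last phase played.

\begin{algorithm}[ht]
\caption{Scouting Lipschitz Narrowing (SLiN)}
\begin{algorithmic}[1]
\STATE Start with $\A=\{[0,1]^d\}$ and $h=X$. Stop as soon as $T$ pulls have been made.
\STATE While $h>H$, play a uniform round to height $\lceil\eta h\rceil$.
\STATE If $h>f$, play a benchmark round.
\STATE While $h>f$ and no alarm has been raised, play a scouting round to height $h'=\max\big\{f,\big\lceil\zeta h+\frac{g+\ell}{\bar d+1}\big\rceil\big\}$.
\STATE If an alarm was raised, play a uniform round to height $0$.
\STATE While $h>\ell$, play a uniform round to height $\lceil\eta h\rceil$.
\STATE Play any arm of $\A$ until the end.
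\end{algorithmic}
\end{algorithm}

The first term in $w_j$ controls the load of a typical agent. The second controls the load of an agent that holds the optimum, whose cube may be a plateau. At most one round of the whole game ends by an alarm.

\begin{theorem}\label{thm:upper}
For every $K\le R_*$, SLiN uses at most $\Phi(T,K)+O(1)$ rounds and has $\E[R(T)]=O(R_*L^5)$ on every $\mu\in\F$.
\end{theorem}

\section{Regret Analysis of SLiN}\label{sec:reg}

Fix $\mu\in\F$ and a maximizer, and let $Q_j^*$ be the height-$j$ cube containing it. A family of height-$j$ cubes is \emph{valid} if it contains $Q_j^*$ and all its points have gap at most $6r_j$. The initial family is valid.

\begin{lemma}\label{lem:conc}
Let $\mathcal E$ be the event that, for all $j$, every completed test at height $j$ has error at most $r_j$. Then $\Pr(\mathcal E)\ge1-2T^{-3}$. On $\mathcal E$, the elimination rule returns a valid family whenever $Q_j^*$ is among the tested cubes.
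\end{lemma}

\begin{proof}
At most $T$ tests are begun, and the arm and length of each are fixed before its first pull. Each fails with probability at most $2e^{-n_jr_j^2/2}\le2T^{-4}$.

On $\mathcal E$, all estimates are at most $\mu^*+r_j$, and those of $Q_j^*$ are at least $\mu^*-\frac32r_j$. Hence $Q_j^*$ is kept. Every kept cube has an estimate of at least $\mu^*-\frac92r_j$, so its points have gap at most $6r_j$.
\end{proof}

For a scouting round, let $\G_j$ be the set of height-$j$ cubes all of whose points have gap at most $38r_j$. This set is deterministic, and $|\G_j|=O(K_*2^{-zj})$ by \eqref{eq:class}. Call an agent \emph{lucky} if it marks $Q^*_{h'}$ and, for each $j\in[h',h]$, marks at most $W_j$ cubes of $\G_j$.

\begin{lemma}\label{lem:lucky}
If a scouting round of SLiN starts from a valid family, then some agent is lucky with conditional probability at least $1-e^{-L^2/2}$.
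\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:load}
2^{d(i-j)}\,\frac{p_j}{p_i}\le2^{j-g}\qquad(h'\le j\le i\le h).
\end{equation}
If $p_i=1$, then $K\le2^{(z+1)H}\le K_*^{1/4}$. So $2^{-g}\ge K_*^{3/4}\ge2^{dH}$, which gives \eqref{eq:load}. Otherwise $p_j/p_i=w_j/w_i$. Since $\bar d\ge z+1$ and $i\ge f\ge g$, both terms defining $w_i$ are at least $2^{(z+1)h-\bar d(h-i)}$. Bounding $w_j$ by its second term gives $w_j/w_i\le2^{-\bar d(i-j)+j-g}$, and \eqref{eq:load} follows.

Now condition on a given agent marking $Q^*_{h'}$, which has probability $p_{h'}$. A height-$j$ cube outside $Q_h^*$ is then marked with probability at most $p_j$. A height-$j$ cube inside $Q_h^*$ is marked with probability $p_j/p_i$, where $i\ge j$ is least such that the cube lies in $Q_i^*$. The expected number of marked cubes in $\G_j$ is therefore at most
\[
p_j|\G_j|+\sum_{i=j}^h2^{d(i-j)}\frac{p_j}{p_i}=O(L2^{j-g}).
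\]
If $p_{h'}=1$, the marks are deterministic, and this bound shows that every agent is lucky.

Otherwise, apply Markov's inequality and a union bound over at most $L$ phases. The conditional probability of exceeding some $W_j$ is $O(1/L)\le\frac12$. Thus the agents are lucky independently, each with probability at least $w_{h'}/(2K)$. The two exponents in $w_{h'}$ are $(z+1)h'$ and $(\bar d+1)(h'-\zeta h)-g$. Both are at least $\ell$ by the choice of $h'$, so $w_{h'}\ge L^2$.
\end{proof}

\begin{lemma}\label{lem:scout}
Suppose that $\mathcal E$ holds, and that a scouting round starts from a valid family with $\Delta_{x^\circ}\le13r_h$ and has a lucky agent. Then each phase has regret $O(R_*L^4)$, and the round returns a valid family. If no alarm is raised, then $\Delta_{x^\circ}\le13r_{h'}$. If an alarm is raised, then $\mu>\mu(x^\circ)+2\varepsilon$ on the returned family.
\end{lemma}

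\begin{proof}
We claim that in each phase $j$ that is played, all lists lie in $\G_j$, $\Delta_{x^\circ}\le26r_j$, and the lucky agent tests $Q_j^*$. This holds for $j=h$ by the hypotheses.

Suppose it holds in phase $j$, and that no alarm is raised. The lucky agent's silence gives $\mu^*-\frac32r_j\le\mu(x^\circ)+11r_j$, so $\Delta_{x^\circ}\le13r_j$. Every point of a cube retained by any agent has gap at most $\Delta_{x^\circ}+\frac{11}2r_j\le19r_j$. Hence the next lists lie in $\G_{j-1}$. The lucky agent retains $Q_j^*$, as in Lemma \ref{lem:conc}. If $j>h'$, its next list contains $Q^*_{j-1}$ and is not emptied. This proves the claim and the bound on $\Delta_{x^\circ}$.

The returned family is valid by Lemma \ref{lem:conc}. Since $j\ge g$, phase $j$ has regret at most
\[
K(W_j+1)n_j\cdot38r_j=O(L^4K2^{j-g}/r_j)=O(R_*L^4).
\]
Finally, an alarm in phase $j$ implies $\Delta_{x^\circ}>8r_j$, whereas the returned family has gaps at most $6r_j$.
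\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\emph{Rounds.} After $m$ iterations of $h\mapsto\lceil\eta h\rceil$, the height is at most $\eta^mh+O(1)$. So line 2 takes $O(1)$ rounds by \eqref{eq:H}, and line 6 takes at most $\log(f/\ell)/\log(1/\eta)+O(1)$ rounds.

For line 4, let $\phi=(g+\ell+\bar d+1)/(z+2)$. Since $1-\zeta=(z+2)/(\bar d+1)$,
\[
h'\le\max\{f,\;\phi+\zeta(h-\phi)\}.
\]
For either sign of $g$, we have $f-\phi\ge(|g|+\ell)/(z+3)$. Initially $h-\phi=O(L)$. Hence the height strictly decreases, and line 4 ends within $\log\frac L{|g|+\ell}/\log(1/\zeta)+O(1)$ rounds. Adding these counts gives $\Phi+O(1)$.

\emph{Regret.} Except with probability $(1-L^2/S)^S\le e^{-L^2}$, the points of $\A$ that are strictly better than all $S$ benchmark samples make up at most a fraction $L^2/S$ of its volume. Assume that this holds, that $\mathcal E$ holds, and that each scouting round started from a valid family has a lucky agent. The excluded event has probability at most $1/T$, so it contributes at most $1$ to the expected regret. The benchmark is drawn from a valid family, so Lemmas \ref{lem:conc} and \ref{lem:scout} show inductively that all families are valid.

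A uniform round from $h$ to $h'$ has regret
\begin{equation}\label{eq:unif}
O\big(K+L\,r_h\vol(\A)\,r_{h'}^{-d-2}\big).
\end{equation}
As $\vol(\A)=O(r_h^{d-z})$, this is $O(K+LR_*2^{(d+1-z)h-(d+2)h'})$. It is therefore $O(R_*L)$ for each of the $O(\log L)$ rounds in lines 2 and 6. The benchmark round costs $O(K+r_HSn_0)=O(R_*L)$. The scouting rounds contain $O(L)$ phases in total, so they cost $O(R_*L^5)$. Line 7 costs at most $6r_\ell T=O(R_*L^2)$.

It remains to bound line 5. On $\mathcal E$, every benchmark sample has mean at most $\mu(x^\circ)+2\varepsilon$. By Lemma \ref{lem:scout}, all points that are active after an alarm are strictly better than every sample. They lie in the family from which the samples were drawn, so their volume is $O(r_H^{d-z}L^2/S)$. By \eqref{eq:unif} and \eqref{eq:H}, line 5 costs
\[
O\big(K+L^3R_*2^{(d-z+2)H}/K_*\big)=O(R_*).\qedhere
\]
\end{proof}

\section{Lower Bounds}\label{sec:lb}

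\begin{theorem}\label{thm:lower}
Let $K\le R_*$. If a $B$-round policy has $\E[R(T)]\le R_*L^\kappa$ on every $\mu\in\F$, then $B\ge\Phi(T,K)-O(1)$. This holds even if rounds may end at arbitrary stopping times of the pooled data.
\end{theorem}

The reference-grid argument of \cite{GHRZ,FHW} uses the fact that the actions and the length of a batch are chosen before it starts. Neither is true here. We instead build random nested plateaus, and show that the agents descend at most one level per round toward the optimum. The precise statement is the following.

\begin{theorem}\label{thm:levels}
There is a constant $c\ge1$ with the following property. Let $K_*^{1/2}\le K\le R_*$ and $B\ge1$, and let the integers $H\ge h_0>\dots>h_B\ge c\ell$ satisfy
\begin{equation}\label{eq:rec}
(d+2)h_{m+1}\le(d+1-z)h_m-(2h_m-h_{m+1}-g)_+-c\ell\qquad(0\le m<B).
\end{equation}
Then every $B$-round policy has expected regret greater than $R:=R_*L^\kappa$ on some $\mu\in\F$.
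\end{theorem}

We prove Theorem \ref{thm:levels} in the next two subsections. Write $\rho_m=r_{h_m}$. Condition \eqref{eq:rec} gives $h_{m+1}\le\eta h_m-\ell/(d+2)$, so $B=O(\log L)$ and $\rho_{m+1}\le\rho_m/4$. In this section, $\lesssim$ hides a factor $L^{O(1)}$ whose exponent does not depend on $c$.

\subsection{The Hard Instances}

Divide the block $A_0=[0,\rho_0\lfloor\rho_0^{-z/d}\rfloor]^d$ into $M_0=\lfloor\rho_0^{-z/d}\rfloor^d$ \emph{level-$0$ cubes} of side $\rho_0$. Given the $M_m$ cubes of level $m<B$, declare a uniformly random set of
\[
O_m=\big\lfloor\tfrac12M_m(\rho_{m+1}/\rho_m)^{d-z}\big\rfloor
\]
of them \emph{raised}. The \emph{top} of a raised cube is the concentric cube of half its side. Divide each top into $J_m=(\rho_m/(2\rho_{m+1}))^d$ cubes of level $m+1$, so that $M_{m+1}=O_mJ_m$. At level $B$, raise a single uniformly random cube $Q_B$. Let $Q_0\supset\dots\supset Q_B$ be its chain of ancestors.

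By induction,
\begin{equation}\label{eq:M}
2^{-(d+2)(m+1)}\rho_m^{-z}\le M_m\le\rho_m^{-z},\qquad\text{and so}\qquad M_m\gtrsim K_*2^{-zh_m}.
\end{equation}
Indeed, given \eqref{eq:M} at level $m$, the number inside the floor is $\gtrsim K_*2^{-dH}$. It thus exceeds $1$, and rounding loses at most a factor $2$.

Let $\psi_Q(x)=\dist(x,\mathbb R^d\setminus Q)$. The \emph{bump} of a raised level-$m$ cube $Q$ is $\min\{\psi_Q,\rho_m/4\}$ if $m<B$, and $\psi_Q/2$ if $m=B$. In both cases its maximum is $\rho_m/4$. Define
\[
\mu=-\dist(\cdot,A_0)+\text{the sum of all bumps}.
\]
We need two modifications of $\mu$. Let $\mu_m^-$ be obtained by deleting the bumps of $Q_m$ and its descendants, and let $\mu_m^+=\mu_m^-+\psi_{Q_m}$. The deleted bumps sum to at most $\sum_{j\ge m}\rho_j/4\le\rho_m/3$. So any two of $\mu,\mu_m^-,\mu_m^+$ agree outside $Q_m$ and differ by at most $\rho_m/2$ on it.

\begin{lemma}\label{lem:inst}
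For $0\le m\le B$, the following hold.
\begin{enumerate}
\item[(a)] Under $\mu$, points outside the raised level-$m$ cubes have gap at least $\rho_m/4$. Under $\mu_m^+$, points outside $Q_m$ have gap at least $\rho_m/6$.
\item[(b)] Both $\mu$ and $\mu_m^+$ belong to $\F$.
\item[(c)] Given $\mu_m^-$, the cube $Q_m$ is uniform among the level-$m$ cubes that carry no bump in $\mu_m^-$. There are at least $M_m/2$ such cubes.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\mu^*=\sum_j\rho_j/4$, and each level contributes at most $\rho_j/4$ at any point. Also $\max\mu_m^+\ge\mu^*+\rho_m/2-\rho_m/3$.

(b) Each summand is $1$-Lipschitz and is supported where all summands of earlier levels are constant. Summands of one level have supports with disjoint interiors. So at almost every point at most one summand has nonzero gradient, and both functions are $1$-Lipschitz.

For \eqref{eq:class}, it suffices to consider $r\le1$. Under $\mu$, there are three cases.
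\begin{itemize}
\item If $r\ge\rho_0/4$, then $\{\Delta\le r\}$ lies within distance $r$ of $A_0$. Its volume is at most $(\rho_0^{1-z/d}+r)^d\le5^dr^{d-z}$.
\item If $\rho_{j+1}/4\le r<\rho_j/4$, it lies in the raised level-$j$ cubes. Their volume is $2^dM_{j+1}\rho_{j+1}^d\le8^dr^{d-z}$.
\item If $r<\rho_B/4$, it is a cube of side $4r$.
\end{itemize}
Passing to $\mu_m^+$ increases all gaps outside $Q_m$. Inside $Q_m$, the set with gap at most $r$ then has volume at most $(2r)^d$. Since $8^d+2^d\le C$, both functions are in $\F$.

(c) Condition on the raised cubes of levels below $m$. Swapping the contents of two level-$m$ cubes by translation preserves the law of $\mu$. Swapping $Q_m$ with an unraised cube leaves $\mu_m^-$ unchanged, which gives uniformity. The count follows from $O_m\le M_m/2$ for $m<B$, and equals $M_B$ for $m=B$.
\end{proof}

\subsection{One Level per Round}

Suppose, for a contradiction, that a $B$-round policy has expected regret at most $R$ on all of $\F$. Unless stated otherwise, probabilities are over the random $\mu$ and a run under $\mu$. All randomness of the policy is included in the shared seed. Let $e_m$ be the number of pulls in the first $m$ rounds, so that $e_0=0$ and $e_B=T$. Define
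\[
N_m=\lceil(L\rho_m)^{-2}\rceil,\qquad t_m=\Big\lceil\frac{LR}{K\rho_m}\Big\rceil,\qquad b_m=\frac{N_{m+1}J_m}L.
\]
The two ceilings cost at most a factor $2$. We have $N_m\le Kt_m/2$. Since $\rho_m\ge L^{2c}\varepsilon$, we also have $Kt_m\le T$ when $c$ is large.

Let $\sigma_m$ be the index of the $N_m$-th pull in $Q_m$, with $\sigma_m=\infty$ if there is none. For fixed $\mu$, Lemma \ref{lem:kl} in the appendix shows that
\begin{equation}\label{eq:tv}
\begin{gathered}
\text{the laws of the run stopped at $\min\{\sigma_m,T\}$ under $\mu$, $\mu_m^-$ and $\mu_m^+$}\\
\text{are pairwise within total variation distance $1/L$.}
\end{gathered}
\end{equation}

The first two lemmas hold for fully sequential policies. They say that $Q_m$ must be examined by a deadline, and that finding $Q_{m+1}$ takes many pulls in $Q_m$.

\begin{lemma}\label{lem:dead}
For $m\le B$, we have $\Pr(\sigma_m>Kt_m)\le13/L$.
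\end{lemma}

\begin{proof}
Under $\mu_m^+$, this event forces regret at least $(Kt_m/2)(\rho_m/6)\ge LR/12$. So its probability under $\mu_m^+$ is at most $12/L$. Now apply \eqref{eq:tv}.
\end{proof}

Call a level-$(m+1)$ cube \emph{early} if it receives at least $N_{m+1}$ of the first $\lfloor b_m\rfloor$ pulls made in its level-$m$ parent.

\begin{lemma}\label{lem:early}
For $m<B$, we have $\Pr(Q_{m+1}\text{ is early})\le3/L$.
\end{lemma}

\begin{proof}
In any run, each parent has at most $J_m/L$ early children. So at most $M_{m+1}/L$ cubes are early. If the run is generated under $\mu_{m+1}^-$, Lemma \ref{lem:inst}(c) shows that $Q_{m+1}$ is early with probability at most $2/L$. For fixed $\mu$, this event is determined by the run stopped at $\min\{\sigma_{m+1},T\}$, so \eqref{eq:tv} applies.
\end{proof}

The next lemma uses the restriction on communication. If $Q_m$ has not been examined when a round begins, then too few agents find it during that round.

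\begin{lemma}\label{lem:round}
For $m<B$, let $F_m$ be the event that $\sigma_m>e_m$ and that more than $b_m$ of the first $\min\{e_{m+1},Kt_{m+1}\}$ pulls lie in $Q_m$. Then $\Pr(F_m)\le54/L$.
\end{lemma}

\begin{proof}
Write $\rho=\rho_m$, $M=M_m$, $t=t_{m+1}$, $\nu=\mu_m^-$ and $u=LR/\rho$.

\emph{Step 1: numerical bounds.} We claim that
\begin{equation}\label{eq:num}
\frac{L(2+t\rho^2)}M\le\frac12,\qquad t\le\frac uL,\qquad N_m+\frac{L^2(2+t\rho^2)u}M\le b_m.
\end{equation}
We have $t\rho^2\lesssim2^{2h_m-h_{m+1}-g}$. By \eqref{eq:H}, \eqref{eq:M} and $K\ge K_*^{1/2}$,
\[
\frac{2+t\rho^2}M\lesssim\frac{2^{zH}}{K_*}+\frac{2^{(z+2)H}}K\lesssim K_*^{-1/4},\qquad \frac tu\le\frac{2^{H+1}}K\lesssim K_*^{-1/4}.
\]
Since $z>0$, the first two bounds follow. The left side of the third is
\[
\lesssim\varepsilon^{-2}\,2^{(z-1)h_m+(2h_m-h_{m+1}-g)_+},
\]
while $b_m\gtrsim\varepsilon^{-2}2^{dh_m-(d+2)h_{m+1}}$. By \eqref{eq:rec}, their ratio is $\lesssim L^{-2c}$, which is at most $1$ when $c$ is large.

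\emph{Step 2: a cutoff that does not depend on $Q_m$.} Let $\Gamma$ be the history of the first $m$ rounds, including the seed. In the \emph{free run} from $\Gamma$, every agent follows its rule for round $m+1$ for $t$ steps without interruption. We extend the rules arbitrarily where they are undefined. The real round agrees with the free run for as long as both last. Given $\Gamma$ and the reward function, the free runs of different agents are independent.

Let $D$ be the union of the level-$m$ cubes that carry no bump in $\nu$, and consider the free run under $\nu$. Let $s$ be the first step by which the expected number of pulls in $D$ reaches $u$, or $s=t$ if there is no such step. Since $K\le u$, the expected number of pulls in $D$ by step $s$ is at most $2u$. Let $y(Q)$ be the expected number of pulls in $Q$ by step $s$. Both $s$ and $y(\cdot)$ are functions of $(\Gamma,\nu)$ only.

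Call $(\mu,\Gamma)$ \emph{typical} if $y(Q_m)\le Lu/M$. If $\Gamma$ is generated under $\nu$, then Lemma \ref{lem:inst}(c) and Markov's inequality bound the probability of an atypical pair by $4/L$. On $\{\sigma_m>e_m\}$, the history $\Gamma$ is part of the stopped run. Hence \eqref{eq:tv} gives
\begin{equation}\label{eq:typ}
\Pr\big(\sigma_m>e_m,\ (\mu,\Gamma)\text{ is atypical}\big)\le5/L.
\end{equation}

\emph{Step 3: few pulls in $Q_m$ before the cutoff.} Fix a typical pair with $\sigma_m>e_m$. Write $\E_\mu$ and $\E_\nu$ for expectations over the first $s$ steps of the free run. Let $y=y(Q_m)$, and let $y_k$ be the contribution of agent $k$ to $y$. By Lemma \ref{lem:kl}, the laws of this agent's trajectory satisfy $\mathrm{KL}(P_\nu\|P_\mu)\le\rho^2y_k/8$. So for any function $Z_k\in[0,t]$ of that trajectory, Lemma \ref{lem:hel} gives
\begin{equation}\label{eq:hel}
\E_\mu Z_k\le2\E_\nu Z_k+t\rho^2y_k,\qquad \E_\nu Z_k\le2\E_\mu Z_k+t\rho^2y_k.
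\end{equation}
Let $Y$ count the pulls in $Q_m$ during these $s$ steps. Summing the first inequality over the agents yields $\E_\mu Y\le(2+t\rho^2)Lu/M$. By Markov's inequality and \eqref{eq:num}, we have $N_m+Y\le b_m$ except with conditional probability $1/L$. When $N_m+Y\le b_m$, the event $F_m$ requires that $s<t$ and that the real round lasts more than $s$ steps.

\emph{Step 4: passing the cutoff is costly.} Suppose that $s<t$. Let $U$ count the pulls in $D\setminus Q_m$ during the first $s$ steps of the free run. Then $\E_\nu U\ge u-y$. The second inequality in \eqref{eq:hel} and the first in \eqref{eq:num} give
\[
\E_\mu U\ge\tfrac12\big(u-(1+t\rho^2)y\big)\ge u/4.
\]
Since $U$ is a sum of independent variables in $[0,t]$, its variance is at most $t\,\E_\mu U$. By Chebyshev's inequality, $U<u/8$ has conditional probability at most $16t/u\le16/L$.

If $U\ge u/8$ and the real round lasts more than $s$ steps, then these $U$ pulls really occur. Each has gap at least $\rho/4$, so $R(T)\ge LR/32$. This has unconditional probability at most $32/L$. Together with \eqref{eq:typ}, we obtain $\Pr(F_m)\le(5+1+16+32)/L$.
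\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:levels}]
We have $70B/L<1$. So by Lemmas \ref{lem:dead}--\ref{lem:round}, there is an outcome in which, for every $m<B$, we have $\sigma_{m+1}\le Kt_{m+1}$, the cube $Q_{m+1}$ is not early, and $F_m$ fails.

In this outcome, $\sigma_m>e_m$ for all $m$. This is clear for $m=0$. Suppose that $\sigma_m>e_m$ but $\sigma_{m+1}\le e_{m+1}$. Then $\sigma_{m+1}\le\min\{e_{m+1},Kt_{m+1}\}$. Since $F_m$ fails, at most $b_m$ pulls up to $\sigma_{m+1}$ lie in $Q_m$. So $Q_{m+1}$ is early, which was excluded.

It follows that $\sigma_B>e_B=T\ge Kt_B\ge\sigma_B$, a contradiction.
\end{proof}

\subsection{Counting the Levels}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
If $K<K_*^{1/2}$, then $g<0$ and $|g|\asymp L$, so $\Phi=O(1)$. Assume that $K\ge K_*^{1/2}$. By Theorem \ref{thm:levels}, it suffices to find a sequence of heights in $[c\ell,H]$ that satisfies \eqref{eq:rec} and makes $\Phi-O(1)$ moves. For a move from $h$ to $h'$, condition \eqref{eq:rec} is equivalent to the pair
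\[
h'\le\eta h-\frac{c\ell}{d+2},\qquad h'\le\frac{(d-z-1)h+g-c\ell}{d+1}.
\]
In particular, it is preserved when $h'$ is lowered. Let $\gamma=|g|+\ell$, and start at height $H$.

If $\zeta>0$, use the move $h\mapsto\lfloor\zeta h-c\gamma\rfloor$ for as long as the result is at least $c\gamma$. This move satisfies both inequalities, because $\zeta<\eta$. After $m$ moves, the height is at least $\zeta^mH-O(\gamma)$. So at least $\log(L/\gamma)/\log(1/\zeta)-O(1)$ moves are made.

Next let $a=\lfloor\min\{H,g_+/2\}\rfloor$. If $a<c\ell$, the second term of $\Phi$ is $O(1)$, and we are done. Otherwise $a\asymp g$, and the current height is at least $a$. Lower it to $a$, and then use the move $h\mapsto\lfloor\eta h-c\ell\rfloor$ for as long as the result is at least $c\ell$. Now $2h\le g$, so the positive part in \eqref{eq:rec} vanishes and the move is allowed. After $m$ such moves, the height is at least $\eta^ma-O(\ell)$. This gives at least $\log(1+g/\ell)/\log(1/\eta)-O(1)$ further moves.
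\end{proof}

\section{Conclusion}

We have determined, up to an additive constant, how many rounds $K$ adaptive agents need to attain the zooming rate. The two terms of $\Phi$ correspond to two reasons to communicate. Agents must pool samples at scales that none of them can resolve alone, and there the schedule of \cite{FHW} is optimal. At coarser scales they must redistribute work, which takes unboundedly many rounds only when $d>z+1$.

Our results assume that $z>0$ is known, and they allow logarithmic factors in the regret, which we have not optimized. The exact count for $K\le K_*$ when alarms are forbidden is not determined here.

\appendix
\section{Auxiliary Lemmas}

Both lemmas are standard.

\begin{lemma}\label{lem:kl}
Let two reward functions agree outside a set $Q$ and differ by at most $\delta$ on it. Let $P$ and $P'$ be the corresponding laws of the history of a policy up to a bounded stopping time, and let $Y$ count the pulls in $Q$. Then $\mathrm{KL}(P\|P')\le\delta^2\,\E_P[Y]/2$. If $Y\le N$ always, then $\mathrm{TV}(P,P')\le\delta\sqrt N/2$.
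\end{lemma}

\begin{proof}
In the chain rule for the divergence, the choice of an arm contributes nothing. A reward contributes at most $\delta^2/2$ if the arm is in $Q$, and nothing otherwise. The second claim follows from Pinsker's inequality.
\end{proof}

\begin{lemma}\label{lem:hel}
If $0\le Z\le t$, then $\E_PZ\le2\E_{P'}Z+2t\min\{\mathrm{KL}(P\|P'),\mathrm{KL}(P'\|P)\}$.
\end{lemma}

\begin{proof}
The densities satisfy $p\le2p'+2(\sqrt p-\sqrt{p'})^2$. Moreover, $\int(\sqrt p-\sqrt{p'})^2\le-2\ln\int\sqrt{pp'}$, and the right side is at most either divergence by Jensen's inequality.
\end{proof}

\end{document}
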